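\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Eb}{\overline{\mathrm{E}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Sharp leverage thresholds for the strong consistency of M-estimates in linear models of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract} Consider a linear model with i.i.d.\ errors and a convex M-estimate whose score $\psi$ has bounded increments and whose mean score crosses zero at least linearly. For a fixed number of parameters, the estimate is known to be strongly consistent if the largest leverage is $O(n^{-\delta})$ and $\E|\psi(e_1)|^{1/\delta}<\infty$. We determine when all fitted values converge uniformly and almost surely with no separate assumption on the number of parameters. The same hypotheses suffice for $\delta>1/2$. If the mean score is $\lambda u+O(|u|^s)$ with $\lambda>0$ and $1<s\le2$, and $\psi$ is bounded or has a Lipschitz derivative outside a bounded interval, then $\delta>1/(1+s)$ suffices. The score may have jumps. Both thresholds are sharp in median regression: at the threshold the M-estimate can fail, and below it no estimator is consistent for all error laws in the class. In particular, under normal or Cauchy errors, least absolute deviation fits are uniformly strongly consistent for all such designs if and only if $\delta>1/3$.

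\medskip
\noindent\textbf{MR(2020) Subject Classification} 62F12, 62J05, 62F35
\bigskip

Let
\begin{equation}
Y_i=x_i'\beta_0+e_i,\qquad i=1,\dots,n,\label{model}
\end{equation}
where $e_1,e_2,\dots$ is one sequence of independent and identically distributed (i.i.d.) errors. The dimension $p$, the nonrandom vectors $x_i\in\mathbb R^p$ and the parameter $\beta_0$ may all change with $n$. Given a convex function $\rho$ that is not monotone, an M-estimate $\hat\beta_n$ is any minimizer of
\begin{equation}
\sum_{i=1}^n\rho(Y_i-x_i'\beta).\label{obj}
\end{equation}
All results below hold for every choice of minimizer. The standard cases are Huber's estimate, the regression quantiles, and the $\mathscr L^q$ estimates with $\rho(u)=|u|^q$, $1\le q\le2$. The case $q=1$ is the least absolute deviation (LAD) estimate.

Suppose that $S_n=\sum_{i\le n}x_ix_i'$ is invertible for large $n$, and put
\[
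h_{ij}=x_i'S_n^{-1}x_j,\qquad d_n=\max_{i\le n}h_{ii},\qquad
\mathcal E_n=\max_{i\le n}|x_i'(\hat\beta_n-\beta_0)|.
\]
Thus $d_n$ is the largest leverage, and $p=\sum_ih_{ii}\le nd_n$. Let $\psi(u)$ be a subgradient of $\rho$ at $u$. We assume that $\psi(e_1)$ is integrable and write $G(u)=\E\psi(e_1+u)$. The classical conditions are that, for some positive $\Delta,C_0,C_1$,
\begin{gather}
\psi(u+h)-\psi(u)\le C_0\qquad(u\in\mathbb R,\ 0<h<\Delta),\label{inc}\\
G(0)=0,\qquad |G(u)|\ge C_1|u|\qquad(|u|<\Delta).\label{id}
\end{gather}
The following theorem is due to Zhao (2002) for $\delta<1$ and to Wang and Hu (2015) for $\delta=1$.

\medskip\noindent\textbf{Theorem A.} Let $p$, $\beta_0$ and $x_1,x_2,\dots$ not depend on $n$. If (\ref{inc}) and (\ref{id}) hold, $d_n=O(n^{-\delta})$ for some $\delta\in(0,1]$, and $\E|\psi(e_1)|^{1/\delta}<\infty$, then $\hat\beta_n\to\beta_0$ a.s.

\medskip
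Apart from the requirement that $p$ be fixed, these hypotheses do not mention the dimension. We ask whether that requirement can be dropped. As the conclusion we take $\mathcal E_n\to0$ a.s. This does not depend on the parametrization, it says that every residual recovers its error, and in the setting of Theorem A it implies $\hat\beta_n\to\beta_0$.

The study of growing $p$ goes back to Huber (1973). The consistency theorem of Yohai and Maronna (1979) requires $pd_n\to0$. For smooth scores, Portnoy (1985) proved $\mathcal E_n\to0$ in probability when $(p\log n)^{3/2}/n\to0$, under further conditions on the design. The closest earlier result is that of Mammen (1989), who obtained a stochastic expansion for smooth scores when $d_nn^{1/3}(\log n)^{2/3}\to0$. Scores with jumps are treated by Welsh (1989), He and Shao (2000) and Belloni et al.\ (2019), through Euclidean error bounds and Bahadur representations. When $d_n\asymp p/n$, however, the Euclidean rate $(p/n)^{1/2}$ controls $\mathcal E_n$ only for $p\ll n^{1/2}$, and even a Euclidean Bahadur remainder of order $(p/n)^{3/4}$ reaches only $p\ll n^{3/5}$. Chiang et al.\ (2026) prove uniform consistency of quantile fits in complete two-way layouts.

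We use two further conditions. The first is that, for some $\lambda>0$ and $s\in(1,2]$,
\begin{equation}
G(u)=\lambda u+O(|u|^s)\qquad(u\to0).\label{sm}
\end{equation}
The second is that
\begin{equation}
\psi\text{ is bounded, or has a Lipschitz derivative outside some bounded interval.}\label{tail}
\end{equation}
The three standard families satisfy (\ref{inc}) and (\ref{tail}). They satisfy (\ref{sm}) with $s=2$ if, for example, $G(0)=0$ and $e_1$ has a positive Lipschitz density.

\medskip\noindent\textbf{Theorem 1.} In model (\ref{model}), assume (\ref{inc}) and one of the following:

(a) condition (\ref{id}) holds and $1/2<\delta\le1$;

(b) conditions (\ref{sm}) and (\ref{tail}) hold and $1/(1+s)<\delta\le1$.

\noindent Then $\mathcal E_n\to0$ a.s.\ for every array of designs with $d_n=O(n^{-\delta})$, whatever their dimensions, if and only if $\E|\psi(e_1)|^{1/\delta}<\infty$.

\medskip\noindent\textbf{Theorem 2.} Suppose that $\psi$ is bounded, (\ref{sm}) holds, and $pd_n^s\log^8n\to0$. Then, almost surely, $\mathcal E_n\to0$ and
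\[
\max_{i\le n}\Big|x_i'(\hat\beta_n-\beta_0)-\frac1\lambda\sum_{j=1}^nh_{ij}\psi(e_j)\Big|
=O\big\{(d_n^{3/4}+p^{1/2}d_n^{s/2})\log^3n\big\}.
\]

The next two theorems show that the ranges of $\delta$ in Theorem 1 cannot be enlarged, and that changing the estimator does not lower the thresholds.

\medskip\noindent\textbf{Theorem 3.} Let $\rho(u)=|u|$.

(a) For each $s\in[1,2]$ there are an error law satisfying (\ref{id}), and also (\ref{sm}) if $s>1$, and designs with $d_n=O(n^{-1/(1+s)})$, for which $\mathcal E_n$ does not tend to $0$ in probability.

(b) There are designs with $d_n=O(n^{-1/3})$ such that, for every error law with median zero and a bounded density, $\mathcal E_n$ does not tend to $0$ in probability.

\medskip\noindent\textbf{Theorem 4.} Let $1<s\le2$ and $0<\delta<1/(1+s)$. There are designs with $d_n=O(n^{-\delta})$ that have the following property. For every sequence of estimators $\tilde\beta_n$, there are parameters $\beta_0=\beta_0(n)$ and an error law, not depending on $n$, such that
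\[
\limsup_{n\to\infty}\Pr\Big(\max_{i\le n}|x_i'(\tilde\beta_n-\beta_0)|>1/2\Big)>0.
\]
The error law has median zero, a positive density and all moments, and it satisfies (\ref{sm}) with $\psi=\mathrm{sgn}$.

\medskip\noindent\emph{Proofs.} All four theorems are proved in the Appendix.

\medskip\noindent\emph{Remark 1.} Suppose the errors have median zero and a bounded density that is positive and Lipschitz near zero. By Theorems 1 and 3(b), LAD satisfies $\mathcal E_n\to0$ a.s.\ for all designs with $d_n=O(n^{-\delta})$ exactly when $\delta>1/3$. This includes normal errors, for which least squares needs only $\delta>0$. When $d_n\asymp p/n$, Theorem 2 allows $p\le n^{2/3}/\log^3n$.

\medskip\noindent\emph{Remark 2.} Theorem 1(a) with $\delta=1$ contains the theorem of Wang and Hu. The necessity of the moment condition uses designs that change with $n$, and is not claimed in the setting of Theorem A. Taking $s$ near $1$ in Theorem 4 shows that, under (\ref{inc}) and (\ref{id}) alone, no estimator can improve on the threshold $1/2$. Theorem 4 leaves open whether some estimator succeeds exactly at a threshold.

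\medskip\noindent\emph{Remark 3.} The main difficulty is that a discontinuous score must be evaluated at points that depend on the data. We construct an approximate solution by an iteration with added Gaussian noise, whose scale is halved at each step. Conditioning on all the iterates then changes the law of each error only slightly, so martingale inequalities remain available. The principle that noise makes it safe to reuse data comes from differential privacy and adaptive data analysis (Dwork et al., 2015). For arguments through conditional laws, see Rogers et al.\ (2016) and Jung et al.\ (2020). Here the noise appears only in the proof. The designs in Theorems 3 and 4 are variants of the layout of Neyman and Scott (1948).

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We begin with three known results.

\medskip\noindent\textbf{Lemma 1} (Tropp, 2011). Let $Z_1,\dots,Z_n$ be $p\times q$ martingale differences for a filtration $(\mathcal F_i)$, with spectral norms at most $b$. Let $\mathcal V$ be the larger of the norms of $\sum\E(Z_iZ_i'|\mathcal F_{i-1})$ and $\sum\E(Z_i'Z_i|\mathcal F_{i-1})$. Then, for $t,\nu>0$,
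\[
\Pr\Big(\Big\|\sum Z_i\Big\|\ge t,\ \mathcal V\le\nu\Big)\le(p+q)\exp\Big\{-\frac{t^2}{2\nu+2bt/3}\Big\}.
\]

\noindent\textbf{Lemma 2} (dual Sudakov inequality; see Ledoux and Talagrand, 1991, Section 3.3). Let $|\cdot|_*$ be a norm on $\mathbb R^p$ and let $\zeta\sim N(0,I_p)$. The Euclidean ball of radius $R$ can be covered by at most $\exp\{C(R\,\E|\zeta|_*/\theta)^2\}$ balls of $|\cdot|_*$-radius $\theta$, where $C$ is absolute.

\medskip\noindent\textbf{Lemma 3} (Choi and Sung, 1987). If $A_1,A_2,\dots$ are i.i.d.\ with mean zero and the constants $a_{ni}$ satisfy $\max_{i\le n}|a_{ni}|=O(1/n)$, then $\sum_{i\le n}a_{ni}A_i\to0$ a.s.

\medskip
For the positive results we may take $\beta_0=0$ and $S_n=I_p$. Let $X$ have rows $x_i'$, let $V\subset\mathbb R^n$ be its column space, and let $P=XX'=(h_{ij})$ be the projection onto $V$. Put
\[
\phi_i(t)=-\psi(e_i-t),\qquad A_i=\phi_i(0),\qquad l_i=\|x_i\|,\qquad L=\log n.
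\]
Functions indexed by $i$ act on vectors coordinatewise. Thus $\phi(v)=(\phi_i(v_i))_{i\le n}$ is a subgradient of $Q(v)=\sum\rho(e_i-v_i)$. The vector $\hat v=X\hat\beta_n$ minimizes $Q$ on $V$, and $\mathcal E_n=\|\hat v\|_\infty$.

Let $d$ be a nonrandom upper bound for $d_n$. We use repeatedly that $1\le p\le nd$ and
\[
\sum_il_i^2=p,\qquad\sum_jh_{ij}^2=l_i^2\le d,\qquad|h_{ij}|\le l_il_j,\qquad|v_i|\le l_i\|v\|\quad(v\in V).
\]
For $1\le s\le2$ define $\tn v=\|v\|_\infty+d^{1/(2s)}\|v\|_{2s}$. Then
\begin{equation}
\tn v\le2\sqrt d\,\|v\|\qquad(v\in V).\label{norm}
\end{equation}
Positive constants $c,C$ do not depend on $n$, which is always large. ``With high probability'' (w.h.p.) means outside an event of probability $O(n^{-2})$. Such a statement holds a.s.\ for all large $n$. In Lemma 1 with $p,q\le n$, we have $\|\sum Z_i\|\le C(\sqrt{\nu L}+bL)$ on $\{\mathcal V\le\nu\}$, except with probability $n^{-5}$. Here $\nu$ may be $\mathcal F_0$-measurable.

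The next lemma is the only place where the moment of order $1/\delta$ is used.

\medskip\noindent\textbf{Lemma 4.} Let $1\le s\le2$ and $1/(1+s)<\delta\le1$, and let $d$ be a constant multiple of $n^{-\delta}$. If $\E A_1=0$ and $\E|A_1|^{1/\delta}<\infty$, then $\tn{PA}\to0$ a.s.

\medskip\noindent\emph{Proof.} If $\delta=1$, then $p$ is bounded. As in Wang and Hu (2015), apply Lemma 3 to each coordinate of $\sqrt d\,X'A$, and then use (\ref{norm}).

Let $\delta<1$ and $r=1/\delta$, so that $1<r<2s$. Fix $\vartheta>0$ with $r\vartheta<(1-\delta)/2$, and put
\[
b=n^{\delta-\vartheta},\qquad T=\{j\le n:|A_j|>b\},\qquad\mu=\E A_1I(|A_1|\le b).
\]
Write $A=A^T+\mu\mathbf 1+\tilde A$, where $A^T_j=A_jI(j\in T)$. We treat the three terms in turn.

For each $i$, the variable $Z_i=d^{-1}\sum_{j\in T}|h_{ij}|$ is a sum of independent terms in $[0,1]$, and
\[
\E Z_i\le Cd^{-1}\sqrt{nd}\,n^{r\vartheta-1}=O(n^{-c}).
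\]
Chernoff's bound $\Pr(Z_i\ge k)\le(e\,\E Z_i/k)^k$ shows that $\max_iZ_i\le k$ w.h.p.\ for a large constant $k$. On that event the matrix $P_T=(h_{ij})_{i\le n,j\in T}$ has $\ell^\infty$ operator norm at most $kd$. Its $\ell^2$ operator norm is at most $\sqrt{kd}$, because $P_T'P_T=(h_{ij})_{i,j\in T}$ has absolute row sums at most $kd$. By Riesz--Thorin interpolation, its $\ell^{2s}$ operator norm is at most $(kd)^{1-1/(2s)}$. Hence $\tn{PA^T}\le Cd\|A\|_{2s}$. This tends to zero a.s., since
\[
\|A\|_{2s}^{2s}\le\|A\|_\infty^{2s-r}\sum_{j\le n}|A_j|^r=o(n^{\delta(2s-r)})\,O(n)=o(n^{2s\delta})\quad\text{a.s.}
\]

Next, $|\mu|\le Cb^{1-r}$, so (\ref{norm}) gives $\tn{\mu P\mathbf1}\le Cn^{-(1-\delta)/2+\vartheta(r-1)}\to0$.

Finally, the $\tilde A_j$ are centered, are bounded by $2b$, and have variance $\nu\le Cb^{(2-r)^+}\le Cb$. Since $db=O(n^{-\vartheta})$, Lemma 1 gives $\|P\tilde A\|_\infty\to0$ a.s. By Rosenthal's inequality,
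\[
d\,\E\|P\tilde A\|_{2s}^{2s}\le Cnd^{1+s}\nu^s+Cnd^{2s}b^{2s-r}=O(n^{-c}).
\]
Indeed, the exponent of $n$ in the second term is $-\vartheta(2s-r)$. In the first it is at most $1-\delta(1+s)$ if $r\ge2$, and at most $(1-\delta)(1-s)-\vartheta s(2-r)$ if $r<2$.

For independent centered vectors in a normed space, the $L^k$ norm of the sum is at most $C_k$ times the sum of its $L^1$ norm and a uniform bound on the summands (Hoffmann-J\o rgensen's inequality; Ledoux and Talagrand, 1991, Theorem 6.20). In the norm $d^{1/(2s)}\|\cdot\|_{2s}$, each summand of $P\tilde A$ is at most $4db$. Thus $d^{1/(2s)}\|P\tilde A\|_{2s}$ is $O(n^{-c})$ in every $L^k$, with $c$ independent of $k$. It therefore tends to zero a.s. \hfill$\square$

\medskip
The following lemma places the minimizer near an approximate solution $u$. Its use of Lemma 2 at several scales follows Bourgain, Lindenstrauss and Milman (1989).

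\medskip\noindent\textbf{Lemma 5.} Assume (\ref{inc}), and fix $B\ge1$ and $0<t_*<\min(\Delta,1)$. There are constants $\gamma,\Gamma>0$ with the following property. Let $R$ be nonrandom, with
\[
\Gamma\sqrt{pd}\,L\le R\le t_*/\sqrt d.
\]
Let $(e_i)$ be adapted to a filtration $(\mathcal F_i)$, let $u\in V$ be $\mathcal F_0$-measurable, and put $\eta_i(t)=\phi_i(u_i+t)-\phi_i(u_i)$. Let $H$ be an event on which, for some random $c_i\in[0,B]$ and $b_i\ge0$,
\begin{gather*}
\E(|\eta_i(t)|\mid\mathcal F_{i-1})\ge c_i|t|-b_i\qquad(i\le n,\ |t|\le t_*),\\
\sum_ic_ix_ix_i'\ge B^{-1}I_p,\qquad\|b\|+\|P\phi(u)\|\le\gamma R.
\end{gather*}
Then w.h.p., if $H$ occurs, every minimizer satisfies $\|\hat v-u\|\le R$.

\medskip\noindent\emph{Proof.} Rows with $l_i=0$ may be ignored. Give $V$ the norm $|v|_*=\max_i|v_i|/l_i$. Then $|v|_*\le\|v\|$ and $\E|X\zeta|_*\le C\sqrt L$. Let $\theta$ run through $R,R/2,R/4,\dots,\theta_0$, where $\Gamma_0\sqrt d\,L\le\theta_0<2\Gamma_0\sqrt d\,L$ and the constant $\Gamma_0\in[1,\Gamma]$ is chosen below. There are $O(L)$ such scales.

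By Lemma 2, the Euclidean ball of radius $R$ in $V$ has a $\theta$-net $\mathcal N_\theta$ for $|\cdot|_*$ with $\log|\mathcal N_\theta|\le CR^2L/\theta^2$. For $\bar w\in\mathcal N_\theta$ set
\[
W_i=l_i\,|\eta_i(\theta l_i\,\mathrm{sgn}\,\bar w_i)|\,I(|\bar w_i|\ge2\theta l_i)\in[0,a],\qquad a=C_0\sqrt d.
\]
Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp[a^{-1}\sum_{i\le j}\{\frac12\E(W_i|\mathcal F_{i-1})-W_i\}]$ is a supermartingale. Markov's inequality and a union bound show that w.h.p., for all $\theta$ and all $\bar w\in\mathcal N_\theta$,
\begin{equation}
\sum_iW_i\ge\frac12\sum_i\E(W_i|\mathcal F_{i-1})-C\sqrt d\,R^2L/\theta^2.\label{net}
\end{equation}

Take $w\in V$ with $\|w\|=R$. At each scale choose $\bar w\in\mathcal N_\theta$ with $|w-\bar w|_*\le\theta$, and call the resulting variables $W_i^\theta$. If $W_i^\theta\ne0$, then $w_i$ has the sign of $\bar w_i$ and $|w_i|\ge\theta l_i$. The monotonicity of $\eta_i$ therefore gives
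\[
\sum_\theta\theta W_i^\theta\le2w_i\eta_i(w_i).
\]
In the other direction, $|w_i|\ge3\theta l_i$ implies $|\bar w_i|\ge2\theta l_i$. Hence, on $H$,
\[
\sum_\theta\theta\,\E(W_i^\theta|\mathcal F_{i-1})
\ge\sum_{\theta:\,3\theta l_i\le|w_i|}\theta l_i(c_i\theta l_i-b_i)
\ge c_i\Big(\frac{w_i^2}{36}-\theta_0^2l_i^2\Big)-b_i|w_i|.
\]
For the last step, either the sum is empty and $|w_i|<3\theta_0l_i$, or its largest scale has $\theta l_i\ge|w_i|/6$.

Multiply (\ref{net}) by $\theta$ and sum over the scales. This yields
\[
2\sum_iw_i\eta_i(w_i)\ge\frac{R^2}{72B}-B\theta_0^2p-\gamma R^2-\frac{CR^2}{\Gamma_0}.
\]
Choose $\Gamma_0$ large, then $\Gamma$ large, and $\gamma$ small. The right side is then at least $R^2/(100B)$, and
\[
w'\phi(u+w)\ge\frac{R^2}{200B}-R\|P\phi(u)\|>0.
\]
By convexity, $Q(u+tw)>Q(u+w)$ for all $t>1$. Since $w$ was arbitrary, no minimizer is farther than $R$ from $u$. \hfill$\square$

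\medskip
We now construct the approximate solution.

\medskip\noindent\textbf{Lemma 6.} Assume (\ref{inc}), (\ref{sm}) with $\lambda=1$, (\ref{tail}), and $dL\to0$. Put $N=\|PA\|+\sqrt{pL}$. On an enlarged probability space there are random vectors $u^1,\dots,u^K=u$ in $V$ with the following properties.

(i) We have $u^k=-PA+y^k+z^k$ with $y^k,z^k\in V$. W.h.p., for all $i$ and $k$,
\[
|y_i^k|\le Cl_iL^{3/2},\qquad\|z^k\|\le C\sqrt d\,L^{3/2}N,\qquad
\|y^K\|_\infty\le C(\sqrt{d\tau}\,L^{3/2}+dL^2),
\]
where $\tau=\max_k\|u^k\|_\infty$.

(ii) For any nonrandom $R\le c/\sqrt d$, w.h.p.\ the conditions
\[
\|u\|_\infty\le c,\qquad C\big(\|u\|_{2s}^s+\sqrt{dL}\,N\big)\le R
\]
imply that every minimizer satisfies $\|\hat v-u\|\le R$.

\medskip\noindent\emph{Proof. Step 1: decomposition of the score.} If $\psi$ is bounded, let $J$ be empty. Otherwise let $J=\{i:|e_i|>M_0+1\}$, where $\psi'$ is Lipschitz outside $[-M_0,M_0]$ and $\Pr(|e_1|\le M_0)>0$. By (\ref{inc}), $\psi'$ is also bounded outside this interval.

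Let $\mathcal G$ be generated by $J$ and $(e_i)_{i\in J}$. Given $\mathcal G$, the errors are independent. Their conditional laws $F_i$ are point masses for $i\in J$, and under each $F_i$ the variable $A_i$ lies in an interval of length at most $C$. For a function of $e_i$ and other variables, $\Eb$ denotes integration over $e_i$ with respect to $F_i$, with $\mathcal G$ and the other variables held fixed.

Put $\chi_i(t)=\phi_i(t)-A_i$ and $g_i(t)=\Eb\chi_i(t)$. For $i\in J$ we have $g_i(t)=\psi'(e_i)t+O(t^2)$. For $i\notin J$, the function $g_i$ is a fixed nonrandom function. Since $\E g_i(t)=-G(-t)=t+O(|t|^s)$, it follows that in both cases
\begin{equation}
|g_i(t)-\lambda_it|\le C|t|^s\qquad(|t|\le t_0).\label{g}
\end{equation}
Here the $\lambda_i$ are i.i.d., bounded and $\mathcal G$-measurable, with mean $1$. We take $t_0<\min(\Delta,1)$ so small that $t_0^{s-1}\le1/2$. By Lemma 1, w.h.p.
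\begin{equation}
\Big\|\sum_i(\lambda_i-1)x_ix_i'\Big\|\le C\sqrt{dL}.\label{lam}
\end{equation}

Define $t_{j+1}=t_j-t_j^s$, so that $t_j\downarrow0$ and $t_{j+1}\ge t_j/2$. Let $\chi_i^\circ$ interpolate $\chi_i$ linearly between consecutive points $\pm t_j$, with $\chi_i^\circ(0)=0$, and be constant beyond $\pm t_0$. By (\ref{g}), the increase of $g_i$ over each cell of this grid is at most $C$ times the length of the cell. Since $\chi_i$ is monotone, $\xi_i=\chi_i^\circ-\Eb\chi_i^\circ$ satisfies
\begin{equation}
\xi_i(0)=0,\qquad|\xi_i|\le C,\qquad\Eb\xi_i(t)=0,\qquad\Eb|\xi_i(t)-\xi_i(t')|\le C|t-t'|.\label{xi}
\end{equation}
For the same reason $\Eb|\chi_i(t)-\chi_i^\circ(t)|\le C|t|^s$ for $|t|\le t_0$. On this interval we can therefore write
\begin{equation}
\phi_i(t)=A_i+\lambda_it+\xi_i(t)+U_i(t),\qquad|U_i|\le C,\qquad\Eb|U_i(t)|\le C|t|^s.\label{dec}
\end{equation}
Set $U_i(t)=0$ for $|t|>t_0$.

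\medskip\noindent\emph{Step 2: the iteration and its conditional laws.} Let $\sigma_k=2^{-k}$, and let $K$ be the largest integer with $\sigma_K\ge C_*\sqrt{dL}$, where $C_*\ge1$ is a large constant. Then $1\le K\le L$. Take independent $N(0,I_p)$ vectors $\zeta_k$, independent of the errors, and define
\begin{equation}
u^0=0,\qquad u^k=-P\{A+\xi(u^{k-1})\}+\sigma_kX\zeta_k\qquad(1\le k\le K).\label{iter}
\end{equation}
Let $\mathcal F_i^k$ be generated by $\mathcal G$, $u^1,\dots,u^k$ and $e_1,\dots,e_i$. The event
\[
\Omega=\{|x_i'\zeta_k|\le5l_i\sqrt L\text{ for all }i\le n,\ k\le K\}
\]
has probability at least $1-n^{-10}$, and on it $\|X\zeta_k\|\le5\sqrt{pL}$. By Markov's inequality, w.h.p.
\begin{equation}
\Pr(\Omega^c\mid\mathcal F_{i-1}^k)\le n^{-5}\quad\text{for all }i,k.\label{good}
\end{equation}

Given the errors, the density of $(u^1,\dots,u^k)$ on $V^k$ is a constant times
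\[
\exp\Big[-\sum_{j\le k}\frac{\|u^j+P\{A+\xi(u^{j-1})\}\|^2}{2\sigma_j^2}\Big].
\]
Keep $\mathcal G$, the iterates and the other errors fixed, and replace $e_i$ by another value allowed by $F_i$. The vector in the $j$th norm changes from $\sigma_jX\zeta_j$ to $X(\sigma_j\zeta_j+a_jx_i)$, where $|a_j|\le C$. On $\Omega$, the logarithm of the density thus changes by at most
\[
C\sum_{j\le k}\Big(\frac{\sqrt{dL}}{\sigma_j}+\frac d{\sigma_j^2}\Big)\le\frac{C\sqrt{dL}}{\sigma_k}.
\]
By Bayes' formula, on $\Omega$ the conditional law of $e_i$ given $\mathcal F_0^k$ and $(e_j)_{j\ne i}$ has a density with respect to $F_i$ lying in $[1-\epsilon_k,1+\epsilon_k]$, where
\[
\epsilon_k=C\sqrt{dL}/\sigma_k\le C/C_*.
\]
This $C$ does not depend on $C_*$ once $C_*$ is large, and we arrange that $\epsilon_K\le1/2$.

Let $W_i$ be any function of $e_i$ and $\mathcal F_0^k$-measurable variables with $|W_i|\le C$, and put $m_i=\Eb|W_i|$. We have shown that
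\[
\big|\E\{W_i\mid\mathcal F_0^k,(e_j)_{j\ne i}\}-\Eb W_i\big|\le\epsilon_km_i+CI(\Omega^c).
\]
Both $m_i$ and $\Eb W_i$ are $\mathcal F_0^k$-measurable. So $D_i=\E(W_i|\mathcal F_{i-1}^k)$ satisfies, on the event (\ref{good}),
\begin{equation}
|D_i-\Eb W_i|\le\epsilon_km_i+Cn^{-5}.\label{post}
\end{equation}
The variables $M_i=W_i-D_i$ are bounded martingale differences. Applying (\ref{post}) to $|W_i|$ bounds their conditional variances by $C(m_i+n^{-5})$ on the same event. Since $\sum l_i^2m_i\le\sqrt{pd}\,\|m\|$ and $\|PM\|=\|X'M\|$, Lemma 1 gives
\begin{align}
\|PM\|&\le C\big\{(L\sqrt{pd}\,\|m\|)^{1/2}+\sqrt d\,L\big\},\label{m2}\\
|(PM)_i|&\le Cl_i\big\{(L\|m\|_\infty)^{1/2}+\sqrt d\,L\big\}\qquad(i\le n).\label{minf}
\end{align}
We use these bounds for $K+1$ choices of $W$, and w.h.p.\ they hold for all of them. From now on we work on the intersection of the high probability events above.

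\medskip\noindent\emph{Step 3: contraction.} Let $\alpha_k=\|u^k-u^{k-1}\|$. Apply Step 2, with the filtration $(\mathcal F_i^k)_i$, to
\[
W^k=\xi(u^k)-\xi(u^{k-1})=M^k+D^k.
\]
By (\ref{xi}), $\Eb W_i^k=0$ and $m_i\le C\min(1,|u_i^k-u_i^{k-1}|)$. Thus (\ref{post}) and (\ref{m2}) give
\[
\|D^k\|\le C\epsilon_k\alpha_k+Cn^{-4},\qquad\|PM^k\|\le\alpha_k/8+C\sqrt{pd}\,L.
\]
Fix $C_*$ so large that the coefficient $C\epsilon_k$ is at most $1/8$. Since $\sqrt{dL}\le\sigma_k$, we get
\[
\|PW^k\|\le\alpha_k/4+C\sigma_k\sqrt{pL}.
\]
For $1\le k<K$, (\ref{iter}) gives $u^{k+1}-u^k=-PW^k+\sigma_{k+1}X\zeta_{k+1}-\sigma_kX\zeta_k$. Hence
\[
\frac{\alpha_{k+1}}{\sigma_{k+1}}\le\frac12\,\frac{\alpha_k}{\sigma_k}+C\sqrt{pL}.
\]
Also $\alpha_1\le CN$. Therefore, for all $k\le K$,
\begin{equation}
\alpha_k+\|PW^k\|\le C\sigma_kN,\qquad\|D^k\|\le C\sqrt{dL}\,N,\qquad\|u^k\|\le CN.\label{con}
\end{equation}
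The middle bound is the key point: the growth of $\epsilon_k$ is offset by the decay of the steps.

Since $\xi(u^{k-1})=\sum_{j<k}W^j$, the decomposition in (i) holds with
\[
y^k=\sigma_kX\zeta_k-\sum_{j<k}PM^j,\qquad z^k=-\sum_{j<k}PD^j.
\]
The bound on $z^k$ follows from (\ref{con}). The bound on $y_i^k$ follows from (\ref{minf}) with $\|m\|_\infty\le C$. The bound on $\|y^K\|_\infty$ follows from (\ref{minf}) with $\|m\|_\infty\le C\tau$, together with $\sigma_K\le C\sqrt{dL}$. This proves (i).

\medskip\noindent\emph{Step 4: the hypotheses of Lemma 5.} Suppose that $\|u\|_\infty\le t_*$, where $t_*\le t_0/2$ is a small constant. With $\Lambda=\mathrm{diag}(\lambda_i)$, (\ref{dec}) and (\ref{iter}) give
\[
P\phi(u)=PW^K+\sigma_KX\zeta_K+P(\Lambda-I_n)u+PU(u).
\]
By (\ref{lam}) and (\ref{con}), the first three terms have norm at most $C\sqrt{dL}\,N$. For the last term, apply (\ref{post}) and (\ref{m2}) with $k=K$ and $W=U(u)$, for which $m_i\le C|u_i|^s$. As $\sqrt{pd}\,L\le\sqrt{dL}\,N$, we obtain
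\[
\|P\phi(u)\|\le C\big(\|u\|_{2s}^s+\sqrt{dL}\,N\big).
\]
If $t_*$ is small enough and $|t|\le t_*$, monotonicity and (\ref{g}) give
\[
\Eb|\eta_i(t)|=|g_i(u_i+t)-g_i(u_i)|\ge(\lambda_i-\tfrac12)^+|t|-C|u_i|^s.
\]
By (\ref{post}), the first hypothesis of Lemma 5 holds for the filtration $(\mathcal F_i^K)_i$ with
\[
c_i=\tfrac12(\lambda_i-\tfrac12)^+,\qquad b_i=C(|u_i|^s+n^{-5}).
\]
By (\ref{lam}), $\sum c_ix_ix_i'\ge I_p/5$. With suitable constants, the conditions in (ii) imply both $R\ge\Gamma\sqrt{pd}\,L$ and $\|b\|+\|P\phi(u)\|\le\gamma R$. Lemma 5 now gives (ii). \hfill$\square$

\medskip\noindent\emph{Proof of Theorem 1.} Assume first that $\E|A_1|^{1/\delta}<\infty$. Take $d=Cn^{-\delta}\ge d_n$ and $R=\varepsilon/\sqrt d$, where $\varepsilon>0$ is small and fixed. In both cases $\delta>1/3$, so $pd^2\le nd^3=O(n^{-c})$.

In case (a), Lemma 4 with $s=1$ gives $\|PA\|=o(R)$ a.s. Apply Lemma 5 with $u=0$, the natural filtration, $c_i=C_1$ and $b_i=0$. It follows that a.s., for all large $n$, $\mathcal E_n\le\sqrt d\,R=\varepsilon$.

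In case (b), rescale $\rho$ so that $\lambda=1$. By Lemma 4 and H\"older's inequality, a.s.
\[
d\|PA\|\le dn^{(s-1)/(2s)}\|PA\|_{2s}=o\big(n^{\{s-1-\delta(2s-1)\}/(2s)}\big).
\]
The exponent is negative, because $\delta>1/(1+s)\ge(s-1)/(2s-1)$ for $s\le2$. Hence $dL^{3/2}N\to0$ a.s. Lemma 6(i) and (\ref{norm}) now give
\[
\tn u\le\tn{PA}+C\{\sqrt d+(pd^s)^{1/(2s)}\}L^{3/2}+CdL^{3/2}N\to0\quad\text{a.s.},
\]
since $pd^s\le nd^{1+s}=O(n^{-c})$. Thus $\|u\|_\infty\to0$ and $\|u\|_{2s}^s+\sqrt{dL}\,N=o(R)$. By Lemma 6(ii), a.s.\ $\mathcal E_n\le\|u\|_\infty+\varepsilon$ for all large $n$. In both cases, letting $\varepsilon\downarrow0$ along a sequence proves sufficiency.

Now suppose that $\E|A_1|^{1/\delta}=\infty$. Let $p=1$, $\beta_0=0$ and $m=\lceil n^\delta\rceil$. Take $x_i=1$ for $n-m<i\le n$ and $x_i=0$ otherwise, so that $d_n=1/m$. If $\mathcal E_n<\Delta/2$, convexity gives $\sum x_i\phi_i(-\Delta/2)\le0\le\sum x_i\phi_i(\Delta/2)$. Then $|\sum x_iA_i|\le C_0m$ by (\ref{inc}). But
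\[
\Pr\Big(\Big|\sum_{i\le n}x_iA_i\Big|>C_0m\ \Big|\ e_1,\dots,e_{n-1}\Big)
\ge\min\{\Pr(|A_1|>3C_0m),\ \Pr(|A_1|<C_0m)\},
\]
and the right side is not summable in $n$. By L\'evy's conditional Borel--Cantelli lemma, a.s.\ $\mathcal E_n\ge\Delta/2$ infinitely often. \hfill$\square$

\medskip\noindent\emph{Proof of Theorem 2.} Conditions (\ref{inc}) and (\ref{tail}) hold because $\psi$ is bounded. Take $\lambda=1$ and $d=d_n$, and note that $dL^4\to0$. By Lemma 1, w.h.p.\ $|(PA)_i|\le Cl_i\sqrt L$ for all $i$, and then $N\le C\sqrt{pL}$. Lemma 6(i) gives, w.h.p.,
\begin{gather*}
\|z^K\|\le C\sqrt{pd}\,L^2,\qquad\tau\le C(\sqrt d\,L^{3/2}+\sqrt p\,dL^2)\to0,\\
\|u\|_{2s}^s\le C\sqrt{pd^{s-1}}\,L^{3s/2}+C\|z^K\|_\infty^{s-1}\|z^K\|\le C\sqrt{pd^{s-1}}\,L^3.
\end{gather*}
So Lemma 6(ii) applies with $R$ equal to a large multiple of $\sqrt{pd^{s-1}}\,L^3$. Consequently, w.h.p.,
\[
\|\hat v+PA\|_\infty\le\sqrt d\,(R+\|z^K\|)+\|y^K\|_\infty\le C(d^{3/4}+\sqrt p\,d^{s/2})L^3.
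\]
This is the stated representation. Its right side tends to zero, and so does $\|PA\|_\infty$. \hfill$\square$

\medskip
The two remaining proofs use the following design $\mathcal D(m,p,\kappa)$, where $0<\kappa\le\sqrt p$. It has $n=mp+1$ rows. Each of the $p$ coordinate vectors occurs $m$ times, forming a group, and the last row is $x_n=(\kappa/p)(1,\dots,1)'$. Since $S_n\ge mI_p$ and $\|x_i\|\le1$, we have $d_n\le1/m$. We let $m\to\infty$. For sample sizes that do not arise in this way, take $p=1$ and $x_i=1$.

\medskip\noindent\emph{Proof of Theorem 3.} Take $\beta_0=0$, $\kappa=\sqrt p$ and $p\ge2$. Let $I_k$ be the set of sample medians of group $k$. The contribution of this group to (\ref{obj}) is constant for $\beta_k\in I_k$, and it increases at rate at least $1$ away from $I_k$. The contribution of the last row is $p^{-1/2}$-Lipschitz in each coordinate. Hence every minimizer lies in $\prod_kI_k$, and $x_n'\hat\beta_n$ is the point nearest to $e_n$ in the interval
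\[
I_*=p^{-1/2}(I_1+\dots+I_p).
\]

(a) Let $e_1=q(W)$, where $W$ is uniform on $(-\frac12,\frac12)$ and $q(w)=w+|w|^s/4$. The function $q$ is increasing and bi-Lipschitz on this interval, and $G(u)=-2q^{-1}(-u)$ near zero. So (\ref{id}) holds, as does (\ref{sm}) if $s>1$.

Take $m$ odd and $p=\lceil m^s\rceil$, so that $d_n=O(n^{-1/(1+s)})$. Each $I_k$ is a single point distributed as $q(W_m)$, where $W_m$ is the median of $m$ independent copies of $W$. The variable $W_m$ is symmetric, $\E W_m^2=O(1/m)$, and $\sqrt m\,W_m$ has a nondegenerate normal limit. Therefore $\E q(W_m)\ge cm^{-s/2}$. It follows that $x_n'\hat\beta_n$ has mean at least $c$ and variance $O(1/m)$, which proves (a).

(b) Take $m$ even and $p=m^2$, so that $d_n=O(n^{-1/3})$. Suppose the density is at most $f_*$. The length of $I_k$ is at least $1/f_*$ times a spacing of $m$ uniform variables. Such a spacing has mean $1/(m+1)$ and variance at most $m^{-2}$. Thus the length of $I_*$ exceeds $1/(2f_*)$ with probability tending to one.

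Put $\varepsilon=1/(4f_*)$. On this event, $I_*$ contains a point above $\varepsilon$ or a point below $-\varepsilon$. The error $e_n$ is independent of $I_*$, and each of $\Pr(e_n>\varepsilon)$ and $\Pr(e_n<-\varepsilon)$ is at least $1/4$. Hence $\Pr(|x_n'\hat\beta_n|>\varepsilon)\ge1/4-o(1)$. \hfill$\square$

\medskip\noindent\emph{Proof of Theorem 4.} We use Le Cam's comparison of two mixtures. Fix $t$ with $s<t<1/\delta-1$, and take $\mathcal D(m,p,\kappa)$ with
\[
p=\lceil m^{1/\delta-1}\rceil,\qquad\omega=\sqrt m\log^2m,\qquad a=\omega^{1-t},\qquad\kappa=\omega/a.
\]
Then $\kappa^2/p\to0$ and $d_n=O(n^{-\delta})$. Let $\varphi$ be the standard normal density, and define
\[
\|b\|_H=\sup_y|b(y)|+\sup_{y\ne y'}\frac{|b(y)-b(y')|}{|y-y'|^{s-1}}.
\]
Let $\mathcal A$ be the set of probability densities $\varphi e^b$ such that $\|b\|_H<1$ and $b$ extends to a bounded analytic function on some strip around $\mathbb R$.

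\medskip\noindent\emph{Step 1: two nearby densities.} Fix $f=\varphi e^b\in\mathcal A$ with median $\mu$. The constants in $O(\cdot)$ below may depend on $f$. Define the probability densities
\[
f_\pm(y)=\varphi(y)e^{b_\pm(y)}=Z_\pm^{-1}f(y)\{1\pm a\sin\omega(y-\mu)\}.
\]
Since $a\omega^{s-1}\to0$, we have $\|b_\pm-b\|_H\to0$, and $f_\pm\in\mathcal A$ for large $m$.

Two integrations by parts show that the integrals of $f(y)\sin\omega(y-\mu)$ over $(-\infty,\mu)$ and $(\mu,\infty)$ are $-f(\mu)/\omega+O(\omega^{-2})$ and $f(\mu)/\omega+O(\omega^{-2})$, respectively. Also $f_\pm\to f$ uniformly. The medians $\mu_\pm$ of $f_\pm$ therefore satisfy $\kappa(\mu_\pm-\mu)\to\pm1$.

Under $\Pr_\pm$, let the errors have density $f_\pm(\cdot+\mu_\pm)$, and let $\beta_{0k}=\theta_k+\mu_\pm-\mu$. Here the $\theta_k$ are independent standard normal variables, independent of the errors. Because $\kappa^2/p\to0$,
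\begin{equation}
x_n'\beta_0\to\pm1\quad\text{in $\Pr_\pm$-probability.}\label{sep}
\end{equation}

\noindent\emph{Step 2: the groups do not reveal the sign.} The observations $y_1,\dots,y_m$ in one group have joint density $Z_\pm^{-m}\int q(\theta)H_\pm(\theta)\,d\theta$, where
\[
q(\theta)=\varphi(\theta)\prod_{j\le m}f(y_j-\theta+\mu),\qquad
H_\pm(\theta)=\prod_{j\le m}\{1\pm a\sin\omega(y_j-\theta)\}.
\]
The function $\log q$ is real on $\mathbb R$, and its second derivative is $O(m)$ on a fixed strip, uniformly in the $y_j$. Hence $|q(\theta+\mathrm iv)|\le Cq(\theta)$ for real $\theta$ and $|v|\le m^{-1/2}$. Shifting the contour gives, for every integer $k$,
\[
\Big|\int q(\theta)e^{\mathrm ik\omega\theta}\,d\theta\Big|\le Ce^{-|k|\log^2m}\int q(\theta)\,d\theta.
\]
The functions $H_\pm$ are positive trigonometric polynomials in $\omega\theta$, and each is a translate of the other. They have the same constant term $H_0$, which bounds all their other coefficients in modulus. Thus, uniformly in the $y_j$,
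\[
\int qH_\pm=\{1+O(e^{-\log^2m})\}\,H_0\int q.
\]
The ratio of the two group densities is therefore a constant times $1+O(e^{-\log^2m})$. Both integrate to one, so the ratio itself is $1+O(e^{-\log^2m})$. Since $pe^{-\log^2m}\to0$, the total variation distance between the two laws of $(Y_1,\dots,Y_{n-1})$ tends to zero.

\medskip\noindent\emph{Step 3: failure at one sample size.} Every density in $\mathcal A$ lies between $\varphi/e$ and $e\varphi$, so the medians are bounded by an absolute constant. Given $\beta_0$ and the first $n-1$ observations, the density of $Y_n$ on $[0,1]$ is thus at least an absolute constant $c_0>0$ whenever $|x_n'\beta_0|\le2$. By Step 2 and (\ref{sep}),
\[
\Pr\nolimits_+(x_n'\tilde\beta_n\le0)+\Pr\nolimits_-(x_n'\tilde\beta_n>0)\ge c_0-o(1).
\]
Use (\ref{sep}) again. For every large $m$, there are a sign and a nonrandom $\beta_0$ such that, under the corresponding error law,
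\begin{equation}
\Pr(|x_n'(\tilde\beta_n-\beta_0)|>1/2)>c_0/3.\label{fail}
\end{equation}

\noindent\emph{Step 4: one error law for infinitely many sample sizes.} The law with density $\varphi e^b$, centered at its median, depends continuously on $b$ in total variation. So, for fixed $n$ and $\beta_0$, (\ref{fail}) persists for all probability densities whose $b$ lies in a small closed $\|\cdot\|_H$-ball around the chosen $b_\pm$.

Start with $f=\varphi$, and apply Steps 1--3 repeatedly, each time to the center of the previous ball. Taking $m$ large enough each time, we obtain sample sizes $n_1<n_2<\cdots$ and nested closed balls with radii tending to zero, such that (\ref{fail}) holds at $n_j$ for the densities in the $j$th ball. The common point $b_\infty$ of these balls gives a positive probability density $\varphi e^{b_\infty}$, which has Gaussian tails and is H\"older continuous of order $s-1$. Centered at its median, it satisfies (\ref{sm}) with $\psi=\mathrm{sgn}$, and (\ref{fail}) holds at every $n_j$. \hfill$\square$

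\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{J. Econometrics} 213, 4--29.
\item Bourgain, J., Lindenstrauss, J. and Milman, V. (1989). Approximation of zonoids by zonotopes. \emph{Acta Math.} 162, 73--141.
\item Chiang, H. D., Galvao, A. F., Wei, C.-M. and Wu, W. B. (2026). Two-way fixed-effects panel quantile regression. arXiv:2611.35144.
\item Choi, B. D. and Sung, S. H. (1987). Almost sure convergence theorems of weighted sums of random variables. \emph{Stochastic Anal. Appl.} 5, 365--377.
\item Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. \emph{Proc. STOC 2015}.
\item He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73, 120--135.
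\item Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.
\item Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S. and Shenfeld, M. (2020). A new analysis of differential privacy's generalization guarantees. \emph{Proc. ITCS 2020}.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.
\item Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.} 17, 382--400.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\item Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. \emph{Ann. Statist.} 13, 1403--1417.
\item Rogers, R., Roth, A., Smith, A. and Thakkar, O. (2016). Max-information, differential privacy, and post-selection hypothesis testing. \emph{Proc. FOCS 2016}.
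\item Tropp, J. A. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 262--270.
\item Wang, X. and Hu, S. (2015). A note on the strong consistency of M-estimates in linear models. arXiv:1505.07178.
\item Welsh, A. H. (1989). On M-processes and M-estimation. \emph{Ann. Statist.} 17, 337--361.
\item Yohai, V. J. and Maronna, R. A. (1979). Asymptotic behavior of M-estimators for the linear model. \emph{Ann. Statist.} 7, 258--268.
\item Zhao, L. C. (2002). Strong consistency of M-estimates in linear models. \emph{Sci. China Ser. A} 45, 1420--1427.
\end{list}

\end{document}
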